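\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\fv}{\mathit{fv}}
\newcommand{\id}{\mathit{id}}
\newcommand{\var}{\mathit{var}}
\newcommand{\call}{\mathit{call}}
\newcommand{\app}{\mathbin{@}}
\newcommand{\st}[2]{#1\,{:}\,#2}
\newcommand{\arc}[1]{\stackrel{#1}{\to}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\ \textnormal{(#3)}}

\begin{document}

\title[A short soundness proof for size-change termination]
{A Short Soundness Proof for Size-change Termination\\
in the Call-by-value $\lambda$-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Termination analysis, Untyped lambda calculus, Size-change
principle, Control-flow analysis}

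\begin{abstract}
Jones and Bohr gave a size-change algorithm that certifies call-by-value
termination of a closed untyped $\lambda$-expression, or of all members of
a set of closed expressions generated by a regular tree grammar. We give a
short proof that their algorithm is sound, for all such grammars and with
no change to the algorithm. Closures are measured by natural numbers. One
case analysis then shows that whenever the algorithm's approximate
semantics does not account for a result of a closure, it makes a
size-respecting call to a closure with the same defect. Repeating this step
turns a divergent program into an infinite call sequence without infinite
descent. Grammars require just one case of this analysis.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

By the \emph{size-change principle} of Lee, Jones and Ben-Amram
\cite{LJB01}, a program terminates if each infinite sequence of calls
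would force some well-founded quantity to decrease forever. Jones and Bohr
\cite{JB04,JB08} applied the principle to the untyped call-by-value
$\lambda$-calculus. Their algorithm takes a closed expression $P$, which
may contain nonterminals of a regular tree grammar, and builds a finite
call graph labelled with size-change graphs. Their main theorem
\cite[Theorem 8.29]{JB08} is its soundness: if every infinite path from
$P$ carries a thread of infinite descent, then every expression generated
from $P$ terminates.

\subsection*{Contribution of this paper}

We prove that theorem in full (Theorem \ref{thm-main}) by a shorter route.

The proof in \cite{JB08} has two layers. The first treats a single
expression. It uses K\"onig's lemma to characterise divergence, proves a
subexpression property, constructs a well-founded order on closures, and
instruments the exact semantics with graphs. An induction over the history
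of a computation then justifies the flow analysis. The second layer
introduces an exact semantics for expressions with nonterminals, and
repeats the subexpression and approximation results for it. It proves that
this semantics simulates the pure one up to a relation $T$ between graphs,
and finally shows that the surplus arcs permitted by $T$ create no
infinite descent.

Two choices let us replace both layers by Lemmas \ref{lem-safe} and
\ref{lem-bad}.
\begin{enumerate}
\item We interpret the computed graphs directly as inequalities between
\emph{sizes of pure closures}, giving size $0$ to any variable that does
not occur free. The surplus arcs are then true. There is only one family
of graphs, so no instrumented semantics, exact semantics of nonterminals
or relation $T$ is needed.
\item We follow closures that \emph{fail to have a value predicted by the
analysis}. This one notion covers both divergence and a possible error of
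the flow analysis, and it propagates along calls by inspection of the
rules. The flow analysis therefore needs no soundness proof of its own.
\end{enumerate}
Neither lemma is proved by induction. The auxiliary results of \cite{JB08}
are bypassed, and none is assumed. The only result we import is the
decidability of the size-change condition \cite{LJB01}, which plays no
part in soundness.

\subsection{Related work}

\subsubsection*{Termination of untyped programs}

The analysis and the theorem are due to Jones and Bohr, and Sections
\ref{sec-calculus} and \ref{sec-analysis} restate their definitions.
Lemma \ref{lem-safe} is a numerical counterpart of their Theorem 6.8.
Reading a non-strict arc as $\geq$, as we do, is the original convention
of \cite{LJB01}. Sereni and Jones \cite{SJ05,Ser06} extended the method to
ML-like languages and proved it correct there. Nguyen et al.\
\cite{NGTV19} check size change at run time in higher-order programs,
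treating closures as incomparable. For the theorem with grammars we know
of no earlier proof besides that of \cite{JB08}.

\subsubsection*{Termination of typed $\lambda$-calculi and rewriting systems}

Wahlstedt \cite{Wah07} derives reducibility from well-foundedness of a
call relation, and obtains the latter from the size-change principle; see
also Blanqui and Genestier \cite{BG18}. Our argument has a similar plan,
in contrapositive form and with flow information in place of types.
Following a chain of counterexamples is also familiar from the dependency
pairs of Arts and Giesl \cite{AG00}.

\subsubsection*{Semantics and flow analysis}

Our invariant $\triangleright$ combines the relation $S$ of
\cite[Definition 8.16]{JB08} with the usual correctness invariant for
environments in control-flow analysis \cite[Chapter 3]{NNH99}. The
division into operator, operand and body in Lemma \ref{lem-bad} is the
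standard way to reason about big-step divergence, used in
\cite[Section 2.2]{JB08} and by Leroy and Grall \cite{LG09}.

\section{The call-by-value $\lambda$-calculus}\label{sec-calculus}

\subsection{Evaluation with environments}

\emph{Pure expressions} are given by $t ::= x \mid t\app t\mid\lambda x.t$,
and $\fv(t)$ is the set of free variables of $t$. Bound variables are never
renamed, and their names need not be distinct. As in \cite{JB08}, we use
closures in the style of Plotkin \cite{Plo75}.

\begin{defi}[States, evaluation and calls]\label{def-exact}
A \emph{state}, or closure, $s=\st{t}{\rho}$ consists of a pure expression
$t$ and a map $\rho$ from $\fv(t)$ to values. A \emph{value} $u$ is a state
whose expression is an abstraction. The definition is inductive, so states
are finite trees. When we write $\st{t}{\rho}$, bindings outside $\fv(t)$
are discarded. The empty map is $[\,]$. Evaluation is defined by the axioms
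$\st{\lambda x.t}{\rho}\Downarrow\st{\lambda x.t}{\rho}$ and
$\st{x}{\rho}\Downarrow\rho(x)$ and the rule
\[
\rl{\st{t_1}{\rho}\Downarrow\st{\lambda x.t_0}{\rho_0}\qquad
    \st{t_2}{\rho}\Downarrow u_2\qquad
    \st{t_0}{\rho_0[x\mapsto u_2]}\Downarrow u}
   {\st{t_1\app t_2}{\rho}\Downarrow u}{Apply}.
\]
A state $s$ \emph{terminates} if $s\Downarrow u$ for some $u$. The state
$\st{t_1\app t_2}{\rho}$ makes an \emph{exact call} to the state on the
left of a premise of (Apply) whenever the preceding premises hold. Other
states make no exact calls.
\end{defi}

The following routine facts serve only to connect the different
formulations of termination. They are proved in Appendix \ref{app-exact}.

\begin{lem}\label{lem-exact}\hfill
\begin{enumerate}
\item No infinite sequence of exact calls starts at a terminating state.
\item If $\st{Q}{[\,]}$ terminates, then $Q$ also has a value in the
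call-by-value semantics by substitution.
\end{enumerate}
\end{lem}

\subsection{Regular sets of programs}

\begin{defi}[Grammars]\label{def-grammar}
A \emph{$\lambda$-regular grammar} $\Gamma$ has finitely many nonterminals
$A$ and finitely many productions $A::=e$, where $e$ ranges over the
\emph{extended expressions}
\[
e ::= x\mid A\mid e\app e\mid\lambda x.e .
\]
The relation $e\Rightarrow t$, read ``$e$ generates the pure expression
$t$'', is the least one closed under
\[
\frac{}{x\Rightarrow x}\qquad
\frac{e\Rightarrow t}{\lambda x.e\Rightarrow\lambda x.t}\qquad
\frac{e_1\Rightarrow t_1\quad e_2\Rightarrow t_2}
     {e_1\app e_2\Rightarrow t_1\app t_2}\qquad
\frac{(A::=e)\in\Gamma\quad e\Rightarrow t}{A\Rightarrow t}.
\]
Put $\fv(e)=\bigcup\{\fv(t)\mid e\Rightarrow t\}$. A \emph{program} is an
extended expression $P$ with $\fv(P)=\emptyset$. It is
\emph{$\Gamma$-terminating} if $\st{Q}{[\,]}$ terminates whenever
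$P\Rightarrow Q$.
\end{defi}

From now on fix a grammar $\Gamma$ and a program $P$. Let $E$ be the least
set that contains $P$, is closed under subterms, and contains $e$ whenever
it contains $A$ and $(A::=e)\in\Gamma$. This finite set is called
$\mathit{subexps}(P)$ in \cite{JB08}.

\section{A review of the size-change analysis}\label{sec-analysis}

\subsection{Graphs and threads}

A \emph{name} $p$ or $q$ is either a variable or the symbol $\epsilon$,
which refers to a state as a whole. The letters $x,y,z$ always denote
variables.

\begin{defi}\hfill
\begin{enumerate}
\item A \emph{size-change graph} is a finite set of arcs $p\arc{\ell}q$
between names, with labels $\ell\in\{=,\dn\}$.
\item The \emph{composition} $G;G'$ has one arc from $p$ to $q$ whenever
there are arcs $p\arc{\ell}p'$ in $G$ and $p'\arc{\ell'}q$ in $G'$. Its
label is $\dn$ if some such pair of arcs includes a label $\dn$, and $=$
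otherwise.
\item A \emph{thread of infinite descent} in $G_0,G_1,\ldots$ is a sequence
of arcs $p_i\arc{\ell_i}p_{i+1}\in G_i$, for all $i$ from some index $j$
onwards, with $\ell_i=\dn$ infinitely often.
\end{enumerate}
\end{defi}

\subsection{Approximate semantics with size-change graphs}

Below, $v$ ranges over extended expressions that are abstractions. Write
$G^\dn$ for $G$ with every arc leaving $\epsilon$ relabelled $\dn$. The
analysis uses these graphs:
\begin{align*}
\id^=_e&=\{\epsilon\arc{=}\epsilon\}\cup\{y\arc{=}y\mid y\in\fv(e)\},\\
\id^\dn_e&=\{\epsilon\arc{\dn}\epsilon\}\cup\{y\arc{=}y\mid y\in\fv(e)\},\\
\var_{x,v}&=\{x\arc{=}\epsilon\}\cup\{x\arc{\dn}y\mid y\in\fv(v)\},\\
\call_{\lambda x.e_0}(G_1,G_2)
 &=\{p\arc{\ell}z\in G_1^\dn\mid z\in\fv(\lambda x.e_0)\}\\
 &\qquad\cup
 \begin{cases}
 \{p\arc{\ell}x\mid p\arc{\ell}\epsilon\in G_2^\dn\}
    &\text{if }x\in\fv(e_0),\\
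 \{p\arc{\dn}\epsilon\mid p\arc{\ell}\epsilon\in G_1^\dn\}
    &\text{if }x\notin\fv(e_0).
 \end{cases}
\end{align*}
The last one is the graph
$G_1^{-\epsilon/\lambda x.e_0}\cup_{e_0}G_2^{\epsilon\mapsto x}$ of
\cite{JB08}, with its arcs grouped by target.

\begin{defi}[Approximate evaluation and calls]\label{def-approx}
The judgements $e\Downarrow v,G$ and $e\to_k e',G$, for $k\in\{r,d,c,n\}$,
are generated by the following rules \cite[Definition 8.24]{JB08}.
\begin{gather*}
\rl{}{v\Downarrow v,\ \id^=_v}{Value}
\qquad
\rl{e_1\app e_2\in E\qquad e_1\Downarrow\lambda x.e_0,G_1\qquad
    e_2\Downarrow v,G_2}
   {x\Downarrow v,\ \var_{x,v}}{Var}
\\[2ex]
\rl{}{e_1\app e_2\to_r e_1,\ \id^\dn_{e_1}}{Operator}
\qquad
\rl{}{e_1\app e_2\to_d e_2,\ \id^\dn_{e_2}}{Operand}
\\[2ex]
\rl{e_1\Downarrow\lambda x.e_0,G_1\qquad e_2\Downarrow v,G_2}
   {e_1\app e_2\to_c e_0,\ \call_{\lambda x.e_0}(G_1,G_2)}{Call}
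\qquad
\rl{(A::=e)\in\Gamma}{A\to_n e,\ \id^=_e}{Gram}
\\[2ex]
\rl{e\to_k e',G\qquad e'\Downarrow v,G'\qquad k\in\{c,n\}}
   {e\Downarrow v,\ (G;G')}{Result}
\end{gather*}
We omit $k$ when it is irrelevant. The \emph{call graph} of $P$ consists of
the approximate calls $e\to e',G$ reachable from $P$. The program satisfies
the \emph{size-change condition} if, for every infinite sequence of calls
$e_i\to e_{i+1},G_i$ with $e_0=P$, the sequence $G_0,G_1,\ldots$ has a
thread of infinite descent.
\end{defi}

The algorithm builds the call graph and tests this condition.

\begin{lem}\label{lem-effective}
The call graph is finite and computable from $\Gamma$ and $P$, and the
size-change condition is decidable.
\end{lem}

See Appendix \ref{app-effective} for the proof.

\section{Sizes of states and safety of graphs}

\begin{defi}[Size and safety]
Let $L(t)\geq1$ be the number of nodes in the syntax tree of $t$. The
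\emph{size} $|s|_p\in\mathbb N$ of a state $s=\st{t}{\rho}$ is defined at
every name $p$, by recursion on $s$:
\[
|s|_x=\begin{cases}|\rho(x)|_\epsilon&\text{if }x\in\fv(t),\\
0&\text{otherwise,}\end{cases}
\qquad\qquad
|s|_\epsilon=L(t)+\sum_{x\in\fv(t)}|s|_x .
\]
A graph $G$ is \emph{safe for} $(s,s')$ if $|s|_p\geq|s'|_q$ for every arc
$p\arc{\ell}q$ of $G$, with strict inequality when $\ell=\dn$.
\end{defi}

\begin{lem}[The graphs are safe]\label{lem-safe}
The following hold for arbitrary $e$ and $v$.
\begin{enumerate}
\item If $G$ is safe for $(s,s')$ and $G'$ for $(s',s'')$, then $G;G'$ is
safe for $(s,s'')$.
\item $\id^=_e$ is safe for $(s,s)$, and $\var_{x,v}$ is safe for
$(\st{x}{\rho},\,\rho(x))$.
\item If $s=\st{t_1\app t_2}{\rho}$ and $s_i=\st{t_i}{\rho}$, then
$\id^\dn_e$ is safe for $(s,s_i)$, for $i=1,2$.
\item With $s,s_1,s_2$ as in \textup{(3)}, let
$u_1=\st{\lambda x.t_0}{\rho_0}$ and $u_2$ be values, let $G_i$ be safe for
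$(s_i,u_i)$ for $i=1,2$, and let $e_0\Rightarrow t_0$. Then
$\call_{\lambda x.e_0}(G_1,G_2)$ is safe for $(s,s_0)$, where
$s_0=\st{t_0}{\rho_0[x\mapsto u_2]}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Chain the two inequalities.

(2) The first claim is trivial. For the second,
$|\st{x}{\rho}|_x=|\rho(x)|_\epsilon>|\rho(x)|_y$ for every variable $y$.

(3) As $\fv(t_1\app t_2)\supseteq\fv(t_i)$ and $L(t_1\app t_2)>L(t_i)$, we
have $|s|_p\geq|s_i|_p$ for all $p$, strictly for $p=\epsilon$.

(4) By the inequality just shown, $G_i^\dn$ is safe for $(s,u_i)$. The
definition of size also gives
\[
|u_1|_z=|s_0|_z\ \text{ for }z\neq x,\qquad
|u_2|_\epsilon\geq|s_0|_x,\qquad
|u_1|_\epsilon=|s_0|_\epsilon+1\ \text{ if }x\notin\fv(t_0).
\]
These justify, in order, the three sets of arcs in the definition of
$\call$. The first applies because $x\notin\fv(\lambda x.e_0)$, and the
third because $\fv(t_0)\subseteq\fv(e_0)$.
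\end{proof}

\section{Soundness of the analysis}

\subsection{Good and bad pairs}

\begin{defi}
An extended expression $e$ \emph{describes} the state $\st{t}{\rho}$,
written $e\triangleright\st{t}{\rho}$, if
\begin{itemize}
\item $e\in E$ and $e\Rightarrow t$; and
\item for each $x\in\fv(t)$ there is an abstraction $v$ such that
$x\Downarrow v,\var_{x,v}$ and $v\triangleright\rho(x)$.
\end{itemize}
This is a definition by recursion on the state. A pair $(e,s)$ with
$e\triangleright s$ is \emph{good} if there are a value $u$, an abstraction
$v$ and a graph $G$ such that
\[
s\Downarrow u,\qquad e\Downarrow v,G,\qquad v\triangleright u,\qquad
G\text{ is safe for }(s,u).
\]
A pair $(e,s)$ is \emph{bad} if $e\triangleright s$ and it is not good.
\end{defi}

\begin{lem}[A bad pair calls a bad pair]\label{lem-bad}
If $(e,s)$ is bad, then there are a bad pair $(e',s')$ and an approximate
call $e\to e',G$ with $G$ safe for $(s,s')$.
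\end{lem}

\begin{proof}
Write $s=\st{t}{\rho}$, so that $e\Rightarrow t$, and consider the form of
$e$.

\smallskip\noindent\emph{Case 1: $e$ is an abstraction or a variable.}
If $e$ is an abstraction then so is $t$, and by (Value) the pair is good
with $u=s$, $v=e$ and $G=\id^=_e$. If $e=x$ then $t=x$, and the pair is
good with $u=\rho(x)$, the $v$ supplied by $e\triangleright s$, and
$G=\var_{x,v}$. Both graphs are safe by Lemma \ref{lem-safe}(2). So this
case cannot occur.

\smallskip\noindent\emph{Case 2: $e$ is a nonterminal $A$.}
Some production $A::=e'$ has $e'\Rightarrow t$, and then
$e'\triangleright s$. Rule (Gram) gives $A\to_n e',\id^=_{e'}$, whose graph
is safe for $(s,s)$. If $(e',s)$ were good, then (Result) and Lemma
\ref{lem-safe}(1) would make $(A,s)$ good with the same $u$ and $v$. So
$(e',s)$ is bad.

\smallskip\noindent\emph{Case 3: $e=e_1\app e_2$.}
Then $t=t_1\app t_2$, and $e_i\triangleright s_i$ for
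$s_i=\st{t_i}{\rho}$. If either pair $(e_i,s_i)$ is bad, use (Operator) or
(Operand), with Lemma \ref{lem-safe}(3).

Otherwise both are good, with witnesses $u_i,v_i,G_i$. Write
$v_1=\lambda x.e_0$. From $v_1\triangleright u_1$ we get $e_0\in E$ and
$u_1=\st{\lambda x.t_0}{\rho_0}$ with $e_0\Rightarrow t_0$. Put
\[
s_0=\st{t_0}{\rho_0[x\mapsto u_2]},\qquad
G=\call_{\lambda x.e_0}(G_1,G_2).
\]
Then $e_0\triangleright s_0$. Indeed, for the variable $x$, rule (Var)
gives $x\Downarrow v_2,\var_{x,v_2}$, and we have $v_2\triangleright u_2$.
Every other free variable of $t_0$ is covered by $v_1\triangleright u_1$.
Rule (Call) gives $e\to_c e_0,G$, and $G$ is safe for $(s,s_0)$ by Lemma
\ref{lem-safe}(4).

Suppose $(e_0,s_0)$ were good, with witnesses $u,v,G'$. Then
$s\Downarrow u$ by (Apply), and $e\Downarrow v,(G;G')$ by (Result). By
Lemma \ref{lem-safe}(1), $(e,s)$ would be good. So $(e_0,s_0)$ is bad.
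\end{proof}

\subsection{The termination theorem}

\begin{thm}[Jones and Bohr]\label{thm-main}
Let $\Gamma$ be a $\lambda$-regular grammar and $P$ a program over
$\Gamma$.
\begin{enumerate}
\item Suppose $P\Rightarrow Q$ and $\st{Q}{[\,]}$ does not terminate, as is
the case if an infinite sequence of exact calls starts at $\st{Q}{[\,]}$.
Then the call graph of $P$ has an infinite call sequence from $P$ with no
thread of infinite descent.
\item If $P$ satisfies the size-change condition, then $P$ is
$\Gamma$-terminating.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The remark about exact calls is Lemma \ref{lem-exact}(1). Put $e_0=P$
and $s_0=\st{Q}{[\,]}$. Since $Q$ is closed, $e_0\triangleright s_0$, and
since $s_0$ does not terminate, this pair is bad. Repeated use of Lemma
\ref{lem-bad} gives bad pairs $(e_i,s_i)$ and calls $e_i\to e_{i+1},G_i$
with $G_i$ safe for $(s_i,s_{i+1})$, for all $i\geq0$. Along a thread of
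infinite descent through names $p_j,p_{j+1},\ldots$ we would have
\[
|s_j|_{p_j}\geq|s_{j+1}|_{p_{j+1}}\geq|s_{j+2}|_{p_{j+2}}\geq\cdots
\]
with infinitely many strict inequalities. No such sequence of natural
numbers exists.

(2) follows from (1) by contraposition.
\end{proof}

By Lemma \ref{lem-exact}(2), the conclusion of part (2) holds for the
substitution semantics too.

The empty grammar gives the result for a single closed expression. There,
\cite[Section 6]{JB08} asks for infinite descent in every infinite
composable sequence of the computed graphs, where the graph of a call
$e\to e'$ has source $\fv(e)\cup\{\epsilon\}$ and target
$\fv(e')\cup\{\epsilon\}$. The graphs along a call sequence are composable,
so that hypothesis implies the one in part (2).

\begin{exa}
The productions $C::=\lambda f.\lambda z.A$ and $A::=z\mid f\app A$
generate the Church numerals. For $P=(C\app\lambda a.a)\app\lambda b.b$,
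the only cycle in the call graph is
\[
A\to_n f\app A\to_d A .
\]
Its graphs contain $\epsilon\arc{=}\epsilon$ and
$\epsilon\arc{\dn}\epsilon$ respectively, so $P$ is $\Gamma$-terminating.

The example shows why we measure the generated expression. A turn of the
cycle leads from $A$ back to $A$, but the state described goes from
$\st{f^{m+1}(z)}{\rho}$ to the smaller $\st{f^m(z)}{\rho}$. When $m=0$ the
variable $f$ has vanished from the state, although $\id^\dn_A$ still
contains $f\arc{=}f$. That arc now says $|\rho(f)|_\epsilon\geq0$, and needs
no special treatment.
\end{exa}

\section{Concluding matters}

The soundness of the Jones--Bohr algorithm rests on a few inequalities
between closure sizes and on the fact that a bad pair calls a bad pair. A
regular set of programs is handled by the same argument as a single
program, since unfolding a nonterminal changes the description of a state
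and leaves the state alone. The algorithm, and hence the class of programs
it certifies, is that of \cite{JB08}.

\appendix

\section{Proof of Lemma \ref{lem-exact}}\label{app-exact}

\begin{proof}
(1) The form of a state determines the last rule of its evaluation, so by
induction a state has at most one derivation and one value. The states
called by a terminating state are therefore those in the premises of its
derivation. They terminate with smaller derivations.

(2) In the substitution semantics a closed abstraction evaluates to itself,
and $t_1\app t_2$ evaluates to $w$ if $t_1$, $t_2$ and $t_0[w_2/x]$
evaluate to $\lambda x.t_0$, $w_2$ and $w$ respectively. Let
$F(\st{t}{\rho})$ be $t$ with each free $x$ replaced by the closed
abstraction $F(\rho(x))$. By induction on the derivation of
$s\Downarrow u$, the expression $F(s)$ evaluates to $F(u)$. For the two
axioms, $F(s)=F(u)$ is an abstraction. For (Apply), note that if
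$F(\st{\lambda x.t_0}{\rho_0})=\lambda x.t'$, then
$F(\st{t_0}{\rho_0[x\mapsto u_2]})=t'[F(u_2)/x]$.
\end{proof}

\section{Proof of Lemma \ref{lem-effective}}\label{app-effective}

\begin{proof}
Let $X$ be the finite set of variables occurring in members of $E$. The
pairs $(e,\fv(t))$ with $e\in E$ and $e\Rightarrow t$ form a subset of
$E\times2^X$. It is computed by applying the four rules of Definition
\ref{def-grammar}, recording only the free variables of the generated
expression, until no new pair appears. This determines $\fv(e)$ for
$e\in E$.

By induction on the rules of Definition \ref{def-approx}, a derivation of a
judgement whose left side is in $E$ mentions only expressions in $E$ and
graphs on $X\cup\{\epsilon\}$. There are finitely many such judgements, so
the derivable ones can be found in the same way.

Finally we use the following result of \cite{LJB01}. Given a finite
directed graph with an initial node, whose edges are labelled with
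size-change graphs, it is decidable whether every infinite path from the
initial node has a thread of infinite descent.
\end{proof}

\begin{thebibliography}{NGTV19}

\bibitem[AG00]{AG00}
T.~Arts and J.~Giesl.
Termination of term rewriting using dependency pairs.
\emph{Theoretical Computer Science} 236:133--178, 2000.

\bibitem[BG18]{BG18}
F.~Blanqui and G.~Genestier.
Termination of $\lambda\Pi$ modulo rewriting using the size-change
principle (work in progress). arXiv:1812.01853, 2018.

\bibitem[JB04]{JB04}
N.~D. Jones and N.~Bohr.
Termination analysis of the untyped $\lambda$-calculus.
In \emph{RTA 2004}, LNCS 3091. Springer, 2004.

\bibitem[JB08]{JB08}
N.~D. Jones and N.~Bohr.
Call-by-value termination in the untyped $\lambda$-calculus.
\emph{Logical Methods in Computer Science} 4(1:3):1--39, 2008.
arXiv:0801.0882.

\bibitem[LJB01]{LJB01}
C.~S. Lee, N.~D. Jones and A.~M. Ben-Amram.
The size-change principle for program termination.
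In \emph{POPL 2001}, pages 81--92. ACM, 2001.

\bibitem[LG09]{LG09}
X.~Leroy and H.~Grall.
Coinductive big-step operational semantics.
\emph{Information and Computation} 207(2):284--304, 2009.
arXiv:0808.0586.

\bibitem[NGTV19]{NGTV19}
P.~C. Nguyen, T.~Gilray, S.~Tobin-Hochstadt and D.~Van Horn.
Size-change termination as a contract.
In \emph{PLDI 2019}. ACM, 2019. arXiv:1808.02101.

\bibitem[NNH99]{NNH99}
F.~Nielson, H.~R. Nielson and C.~Hankin.
\emph{Principles of Program Analysis}. Springer, 1999.

\bibitem[Plo75]{Plo75}
G.~D. Plotkin.
Call-by-name, call-by-value and the $\lambda$-calculus.
\emph{Theoretical Computer Science} 1:125--159, 1975.

\bibitem[Ser06]{Ser06}
D.~Sereni.
\emph{Termination Analysis of Higher-Order Functional Programs}.
Doctoral thesis, University of Oxford, 2006.

\bibitem[SJ05]{SJ05}
D.~Sereni and N.~D. Jones.
Termination analysis of higher-order functional programs.
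In \emph{APLAS 2005}, LNCS 3780. Springer, 2005.

\bibitem[Wah07]{Wah07}
D.~Wahlstedt.
\emph{Dependent Type Theory with Parameterized First-Order Data Types and
Well-Founded Recursion}.
Doctoral thesis, Chalmers University of Technology, 2007.

\end{thebibliography}

\end{document}
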